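\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}\,}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\sloppy

\title{Asymptotic power of sums of regression residuals under multiple ordering of many regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\sc Abstract}

A linear model with $p$ regressors is fitted to $n$ independent observations by least squares. The residuals are summed in $d$ different orders, for instance in increasing order of each regressor. We study the omega-square test built from these sums when $d\to\infty$, $d\le n$ and $n-p\ge n^{\delta}$ for some $\delta>0$. The errors are independent of the regressors. The regressors satisfy a concentration condition and a nondegeneracy condition, which hold for well-conditioned Gaussian copulas and marginals with bounded moments of all orders. No sparsity is assumed. For errors with finite variance, we prove that the standardized statistic is asymptotically standard normal under the hypothesis, and we find its exact local power. The effective sample size is $n-p$. For Gaussian errors and $(n-p)/\sqrt d\to\infty$, the test is asymptotically minimax, with the exact constant, against local additive alternatives separated in the omega-square distance. For Gaussian errors and ordering by all regressors, smooth additive nonlinearities of fixed size can be detected uniformly by some test if and only if $(n-p)/\sqrt n\to\infty$. The omega-square test detects them whenever this is possible.

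\medskip

\noindent{\bf Keywords:} regression residuals, empirical bridge, concomitants, copula, many regressors, minimax testing, reverse martingale.

\section{Introduction}

A linear model can be checked only through its residuals, and each additional regressor takes away one of their degrees of freedom. Each additional regressor is also one more variable on which the response may depend nonlinearly. It is therefore natural to ask how many regressors a model can have before it becomes impossible to check, and which check is the best one.

A classical check uses partial sums of residuals. MacNeill (1978) studied them for observations ordered by time. Stute (1997) and Lin, Wei and Ying (2002) cumulated residuals along regressors. Nyblom and M\"akel\"ainen (1983) showed that a statistic of omega-square type is locally best against a random walk. Chebunin and Kovalevskii (2020) proposed to order the same residuals by several regressors and to add up the resulting omega-square statistics. They found the joint limit under the hypothesis for a fixed number of regressors, and did not study the power.

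When $p$ grows, the theory of residual processes relies on consistent estimation of the coefficients. Tan, Guo and Zhu (2022) take $p$ below $n^{1/3}$, and Hu, Li and Xia (2026) weaken the growth restriction. Jankov\'a et al.\ (2020) and Tan, Tang and Zhu (2026) treat sparse models. Shah and B\"uhlmann (2018) calibrate functions of scaled residuals by simulation, which is exact for $p<n$ and Gaussian errors. The $F$-test and its variants are understood for $p$ proportional to $n$, see Calhoun (2011), Steinberger (2016), and Anatolyev and S{\o}lvsten (2023). They require fitting the alternative, so even one nonlinear term per regressor confines them to $p\le n/2$. Zhang, Yao and Shao (2018) and Li, Xu, Zhou and Zhu (2023) proved asymptotic normality for sums of many marginal statistics close to ours. Their hypothesis is that the covariates have no effect, so that no high-dimensional fit is involved.

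Minimax lack-of-fit tests were constructed by Guerre and Lavergne (2005) for a fixed parametric model and by Ingster and Sapatinas (2009) for a simple hypothesis. The rate $\sqrt d/n$ for the squared size of a signal spread over $d$ components is known from Ingster, Tsybakov and Verzelen (2010). For additive signals in Gaussian white noise, see Gayraud and Ingster (2012) and Kotekal and Gao (2023). These problems do not contain a nuisance parameter of dimension comparable with $n$.

We allow $p$ arbitrary unknown coefficients, even with $p/n\to1$. Under conditions (A)--(C) of Section 2, we find the null limit and the local power of the multiple ordering test. For Gaussian errors we show that no test has a better minimal power against the additive alternatives described in Section 3. If all the regressors are used for ordering, it follows that linearity can be checked against smooth additive alternatives precisely when $n-p$ is of larger order than $\sqrt n$. We know of no earlier result that gives this threshold, or the power of a residual sum test for nonsparse models with $p$ proportional to $n$.

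The difficulty is that the orderings, the nonlinearity and the least squares projection are all functions of the same regressors. We start from an infinite sample and delete observations one at a time. We show that quadratic functionals of the residuals, normalized by the residual degrees of freedom, are then almost reverse martingales. This combines two known ideas: the reverse martingale property of $U$-statistics (Berk, 1966), and the identities of Derezi\'nski and Warmuth (2018) for deleting rows with probabilities determined by their leverages. Our concentration condition is of the kind used for sample covariance matrices by Fan, Ma, Paquette and Wang (2026) and by Ma and Misiakiewicz (2026). Their anisotropic local laws concern a single quadratic form of a resolvent. Here we need a cancellation in a sum over all $d$ orderings, at spectral parameter zero, and the exact threshold allows no logarithmic loss in its main error term.

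Section 2 gives the conditions and the main lemma. Section 3 states the theorems on the test. All proofs are in Section 4, and Section 5 discusses computation and limitations.

\section{Projected sums of induced order statistics}

Let $(X_i,\xi_i)$, $i\ge1$, be independent and identically distributed. We call these pairs rows. The vector $X_i=(X_{i1},\dots,X_{id})$ of ordering variables has uniform marginals on $[0,1]$ and law (copula) $\nu$. The column $\xi_i\in\mathbb R^p$ of regressors includes an intercept and has a nonsingular matrix of second moments. Invertible linear maps of the regressors do not change residuals, so we normalize $\E\xi_1\xi_1^\top=I$. The numbers $d,p$ and the law of a row may depend on $n$. Put
\[
m=n-p,\qquad \ell=1+\log d .
\]

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_{\op}$ for the operator norm, and $\|Y\|_q=(\E|Y|^q)^{1/q}$. For a function $Y$ of the first row, $Y^\perp=Y-\E(Y\xi_1^\top)\xi_1$ is its nonlinear part. The covariance function of Chebunin and Kovalevskii (2020) and its squared norm are
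\[
\widehat K_{jj'}(s,s')=\E\,{\bf 1}(X_{1j}\le s)^\perp\,{\bf 1}(X_{1j'}\le s')^\perp,\qquad
V=\sum_{j,j'=1}^d\int_0^1\!\!\int_0^1\widehat K_{jj'}^2(s,s')\,ds\,ds'.
\]

We use the following conditions, whose constants do not depend on $n$.

\smallskip
{\bf (A)} For every $q\ge2$ there is $C_q$ with the following property. For all measurable $g_j:[0,1]\to[-1,1]$ with zero integral, the vector $\zeta=(\xi_1^\top,g_1(X_{11}),\dots,g_d(X_{1d}))^\top$ satisfies
\[
\|\zeta^\top A\zeta-\E\zeta^\top A\zeta\|_q\le C_q|A|\quad\text{for every nonrandom matrix }A.
\]

{\bf (B)} $V\ge cd$ for some $c>0$.

{\bf (C)} $d\to\infty$, $d\le n$, and $m\ge n^\delta$ for some $\delta\in(0,1)$.
\smallskip

Let $\Phi$ be the standard normal distribution function.

\medskip
{\bf Lemma 1} {\em Let $Z$ be a centered Gaussian vector in $\mathbb R^{p-1}$ with unit variances, whose covariance matrix has spectrum in $[c_0,1/c_0]$ for a fixed $c_0\in(0,1)$. Before normalization, let the regressors be $1,\chi_1(Z_1),\dots,\chi_{p-1}(Z_{p-1})$. Suppose that the $\chi_j(Z_j)$ have mean $0$ and variance $1$, and that their moments of each order are bounded uniformly in $j,n$. Let $X_{1j}=\Phi(Z_j)$ for $j\le d\le p-1$. Then} (A) {\em and} (B) {\em hold.}
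\medskip

For increasing $\chi_j$ this is ordering by the regressors themselves. Independent regressors are a special case.

Let $\Xi$ be the $n\times p$ matrix with rows $\xi_i^\top$, and let $P$ be the orthogonal projection onto $\ker\Xi^\top$. Take a measurable $\psi:[0,1]^2\to[-1,1]$ with $\int_0^1\psi(x,s)\,dx=0$ for all $s$. For $s\in[0,1]^d$, let $\psi_i(s)=(\psi(X_{ij},s_j))_{j\le d}$, and let $\Psi(s)$ be the matrix with rows $\psi_i(s)^\top$. Define
\[
K=\int\Psi(s)\Psi(s)^\top\nu_n(ds),\qquad \kappa=\frac{\tr PK}{\tr P},\qquad B=PKP-\kappa P. \tag{1}
\]
The kernel $K$ is called {\em empirical} if $\nu_n$ is the empirical law of $X_1,\dots,X_n$, and {\em theoretical} if $\nu_n=\nu$. Let $\Sigma$ be the integral operator on $L_2(\nu;\mathbb R^d)$ with kernel $\E\psi_1(s)^\perp(\psi_1(s')^\perp)^\top$. For a function $f=f(X_1,\xi_1)$, put
\[
D(f)=\int|\E f^\perp\psi_1(s)|^2\,\nu(ds).
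\]
The vector of values of $f$ at the rows of the sample is also denoted by $f$.

The main example is the empirical kernel with
\[
\psi(x,s)={\bf 1}(x\le s)-s. \tag{2}
\]
For any vector $\eta$, the coordinates of $\Psi(s)^\top P\eta$ are then partial sums of the induced order statistics of $P\eta$ under the $d$ orderings. In this case $\tr\Sigma^2=V$, and $D$ is the squared omega-square distance from linearity,
\[
D(f)=\sum_{j=1}^d\int_0^1\big(\E f^\perp{\bf 1}(X_{1j}\le s)\big)^2ds .
\]

For a random $Y$, the notation $Y=O(a)$ means that, for every $q$, we have $\|Y\|_q\le Ca$ when $n\ge n_0$. Here $C$ and $n_0$ depend only on $q$ and the constants in the assumptions. We say that $f$ has {\em size at most} $M$ if
\[
\|f\|_q\le C_q'M\quad\text{for all }q\ge2, \tag{3}
\]
where the $C_q'$ are fixed constants.

\medskip
{\bf Lemma 2} {\em Assume} (A) {\em and} (C). {\em Let $K$ be an empirical or theoretical kernel, let $f$ have size at most $M$, and put $h_m=\ell+\sqrt{d/m}$. Then}
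\[
P_{ii}=O(m/n),\qquad B_{ii}=O(m\sqrt d/n),\qquad |Pf|=O(M\sqrt m), \tag{4}
\]
\[
\tr B^a=m^a\big(\tr\Sigma^a+O(m^{-1/15}d^{a/2})\big),\qquad a=2,4, \tag{5}
\]
\[
f^\top Bf=m^2D(f)+O(M^2m^{3/2}h_m),\qquad |Bf|=O(Mm^{3/2}h_m). \tag{6}
\]
{\em For a theoretical kernel we also have $\kappa=\tr\Sigma+O(\sqrt{d/m})$.}
\medskip

The sample size enters (5) and (6) only through $m$.

\section{Main result}

Let the responses be
\[
\eta_i=\xi_i^\top\theta+f(X_i,\xi_i)+\sigma\varepsilon_i,\qquad f=f^\perp .
\]
The errors $\varepsilon_i$ are i.i.d.\ and independent of the rows. Their law does not depend on $n$ and has mean $0$ and variance $1$. The parameters $\theta\in\mathbb R^p$ and $\sigma>0$ are unknown and unrestricted. The hypothesis $H_0$ is $f=0$.

Let $\widehat\varepsilon=P\eta$ be the least squares residuals. Let $\widehat\Delta^{(j)}_k$ be the sum of the first $k$ of them in increasing order of $X_{ij}$. The empirical bridge $\widehat Z_n^{(j)}$ is the polygonal line through the points $(k/n,\widehat\Delta_k^{(j)}/|\widehat\varepsilon|)$, $0\le k\le n$. In this section $K$ is the empirical kernel with the function (2). Integration over each segment gives
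\[
\omega_n^2=\sum_{j=1}^d\int_0^1\big(\widehat Z_n^{(j)}(s)\big)^2ds=\frac{\widehat\varepsilon^\top K\widehat\varepsilon}{|\widehat\varepsilon|^2}-\frac d{6n}.
\]
We standardize this statistic by quantities computed from the data:
\[
T_n=\frac{m\,(\omega_n^2+d/(6n)-\kappa)}{\sqrt2\,|B|}=\frac{\eta^\top B\eta}{\sqrt2\,|B|\,\widehat\sigma^2},\qquad \widehat\sigma^2=\frac{|\widehat\varepsilon|^2}m .
\]
We put $T_n=0$ if the denominator vanishes. Fix $\alpha\in(0,1)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The omega-square test rejects $H_0$ when $T_n>z_\alpha$.

\medskip
{\bf Theorem 1} {\em Assume} (A)--(C). {\em Then $|B|^2/(m^2V)\to1$ in probability, and $T_n\Rightarrow N(0,1)$ under $H_0$.}
\medskip

The power is governed by
\[
u_n=\frac{(n-p)\,D(f)}{\sigma^2\sqrt{2V}} .
\]

{\bf Theorem 2} {\em Assume} (A)--(C), {\em and let $f$ have size at most $M$. Here $f,M,\theta,\sigma$ may depend on $n$.}

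(a) {\em If $(M/\sigma)(1+\ell\sqrt{m/d})\to0$, then}
\[
{\bf P}(T_n>z_\alpha)=\Phi(u_n-z_\alpha)+o(1).
\]

(b) {\em If $D(f)\ge c'M^2$ for a fixed $c'>0$ and $mD(f)/(\sqrt d\,(\sigma^2+M^2))\to\infty$, then $T_n\to\infty$ in probability.}
\medskip

The function $f$ need not be additive. When $m/\sqrt d\to\infty$, part (a) covers the critical scale $M^2\asymp\sigma^2\sqrt d/m$.

Next we compare the omega-square test with all other tests, including those that use the law of the rows. A test has asymptotic level $\alpha$ if its rejection probability under $H_0$, maximized over $\theta$ and $\sigma$, is at most $\alpha+o(1)$. An alternative is called additive if $f=g^\perp$ with $g=\sum_{j\le d}g_j(X_{1j})$. For $u>0$, let $\mathcal H_n(u)$ be the set of additive alternatives $(\theta,\sigma,f)$ such that $u_n\ge u$ and $f$ has size at most $\sigma(u\sqrt d/m)^{1/2}$.

\medskip
{\bf Theorem 3} {\em Assume} (A)--(C), {\em Gaussian errors and $m/\sqrt d\to\infty$. Let the constants in} (3) {\em be large enough, depending only on those in} (A) {\em and} (B). {\em Fix $u>0$. Then every test of asymptotic level $\alpha$ satisfies
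\[
\limsup_{n\to\infty}\ \inf_{\mathcal H_n(u)}{\bf P}(\text{reject }H_0)\le\Phi(u-z_\alpha).
\]
For the omega-square test, this infimum converges to $\Phi(u-z_\alpha)$.}
\medskip

The last theorem uses the mean square distance from linearity. Let $\mathcal A_n(\varrho,R)$ be the set of additive alternatives with arbitrary $\theta$, with $\sigma=1$, and with absolutely continuous $g_j$ such that
\[
\|g^\perp\|_2\ge\varrho,\qquad \sum_{j=1}^d\int_0^1g_j'(s)^2ds\le R^2\varrho^2 .
\]

{\bf Theorem 4} {\em Assume} (A)--(C). {\em There are $R_0$ and $C_*$, depending only on the constants in} (A) {\em and} (B), {\em such that the following holds. Fix $R\ge R_0$, take any $\varrho_n>0$, and put $\Lambda_n=(n-p)\min(1,\varrho_n^2)/\sqrt d$.}

(a) {\em If $\Lambda_n\to\infty$, the power of the omega-square test tends to $1$ uniformly on $\mathcal A_n(\varrho_n,R)$.}

(b) {\em If the errors are Gaussian and $\Lambda=\limsup\Lambda_n<\infty$, then every test of asymptotic level $\alpha$ satisfies}
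\[
\limsup_{n\to\infty}\ \inf_{\mathcal A_n(\varrho_n,R)}{\bf P}(\text{reject }H_0)\le\Phi(C_*\Lambda-z_\alpha).
\]

{\bf Corollary} {\em Assume} (A), (B), {\em Gaussian errors, $p<n$ and $d=p-1\to\infty$. Fix $\varrho>0$ and $R\ge R_0$. A test of asymptotic level $\alpha$ whose power tends to $1$ uniformly on $\mathcal A_n(\varrho,R)$ exists if and only if
\[
\frac{n-p}{\sqrt n}\to\infty .
\]
In that case the omega-square test is such a test. If $n-p=o(\sqrt n)$, then every test of asymptotic level $\alpha$ has minimal power at most $\alpha+o(1)$ on $\mathcal A_n(\varrho_n,R)$, however large $\varrho_n$ is.}

\section{Proofs}

We use Burkholder's inequality in the form $\|\sum\mu_j\|_q^2\le C\sum\|\mu_j\|_q^2$. It holds for martingale differences $\mu_j$ and $q\ge2$, with $C$ depending only on $q$.

\bigskip
{\it Proof of Lemma 1}

Write $Z=U+\sqrt{c_0}\,Z'$, where $U$ and $Z'$ are independent centered Gaussian vectors and $Z'$ is standard. Let $F,F_1,F_2,\dots$ be functions of $Z$ with finite moments, where $F_j$ does not depend on $Z_j$. We claim that
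\[
\|F-\E F\|_q^2\le C\sum_j\|F-F_j\|_q^2 . \tag{7}
\]
For $F-\E(F|U)$, reveal the coordinates of $Z'$ one by one. The $j$-th martingale difference has norm at most $2\|F-F_j\|_q$. For $H(U)=\E(F|U)$, use the Gaussian inequality $\|H-\E H\|_q\le C\|\nabla H\|_q$ (Pisier, 1986). Since $\partial_jH=c_0^{-1/2}\E(Z_j'(F-F_j)|U)$, we have $\|\partial_jH\|_q\le c_0^{-1/2}\|F-F_j\|_q$. This proves (7).

Let $\zeta$ be the vector in (A) before normalization. Obtain $F_j$ from $F$ by replacing with zero the one or two coordinates of $\zeta$ that depend on $Z_j$. For $F=u^\top\zeta$, inequality (7) gives $\|u^\top\zeta\|_q\le C|u|$. Now let $F=\zeta^\top A\zeta$ with $A$ symmetric. By the linear bound and H\"older's inequality, $\|F-F_j\|_q$ is at most a constant times the norm of the corresponding rows of $A$. Thus (7) gives the inequality in (A).

By Mehler's formula, $\Var\E(\phi(Z_j)|U)\le(1-c_0)\Var\phi(Z_j)$ for square integrable $\phi$. The coordinates of $Z$ are independent given $U$, so
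\[
\Var\sum_j\phi_j(Z_j)\ge c_0\sum_j\Var\phi_j(Z_j). \tag{8}
\]
Hence the matrix that normalizes the regressors has bounded operator norm, and (A) follows.

For each $j\le d$, choose $a$ of unit $L_2$ norm in the span of $\sin\pi s$ and $\sin2\pi s$ such that $\phi=\int a(s)({\bf 1}(X_{1j}\le s)-s)\,ds$ is uncorrelated with $\chi_j(Z_j)$. These sines are the first two eigenfunctions of the Brownian bridge covariance, so $\Var\phi\ge(2\pi)^{-2}$. By (8),
\[
\iint a(s)\widehat K_{jj}(s,s')a(s')\,ds\,ds'=\|\phi^\perp\|_2^2\ge c_0(2\pi)^{-2}.
\]
Therefore $V\ge c_0^2(2\pi)^{-4}d$. \hfill$\Box$

\bigskip
{\it Preparations for Lemma 2}

The constant $1$ is a linear form in $\xi_1$ with a unit coefficient vector, and $|\E\zeta|=1$. Hence (A) gives the first of the following bounds. The second follows by summing over rows of $A$, and the third by conditioning. For nonrandom $u,A$ and an independent copy $\zeta'$ of $\zeta$,
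\[
u^\top\zeta=O(|u|),\qquad |A\zeta|=O(|A|),\qquad \zeta^\top A\zeta'=O(|A|). \tag{9}
\]
In particular $\|\Sigma\|_{\op}\le C$ and $D(f)\le C\|f\|_2^2$. Since $\tr\Sigma\le d$, we get $\tr\Sigma^a\le Cd$ for $a=2,4$.

We keep $p$, $d$ and the law of a row, and consider all the sample sizes
\[
N=p+k,\qquad k\ge m,\qquad t=N/k .
\]
Until the end of the proof of Lemma 2, the symbols $\Xi,P,K,\kappa,B$ refer to the first $N$ rows, and all estimates are uniform in $k$. Note that $d\le N\le k^{1/\delta}$.

An event is called {\em overwhelming} if its complement has probability $O(k^{-a})$ for every $a$. Put $\epsilon=10^{-3}$. By Markov's inequality, $Y=O(b)$ implies that $|Y|\le k^\epsilon b$ overwhelmingly. This holds simultaneously for polynomially many variables. All the variables whose moments we estimate are $O(k^C)$ for some $C$. Complements of overwhelming events therefore contribute less than any power of $1/k$, and we omit these contributions.

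\medskip
{\bf Lemma 3} {\em Overwhelmingly, $G=(\Xi^\top\Xi)^{-1}$ exists, $\|G\|_{\op}\le tk^{-1/7}$, and the numbers $(1+\tr G)/t$ and $tP_{ii}$, $i\le N$, differ from $1$ by at most $k^{-1/15}$. This also holds for $m/2\le k<m$.}

\medskip
{\it Proof.} The argument uses only that $k$ is large and that $N$ is at most a fixed power of $k$. Let $\Gamma=\sum\xi_i\xi_i^\top$ over the first $N_1=p+\lceil k/2\rceil$ rows. Put $\lambda=k^{1/3}/t$ and $H=(\Gamma+\lambda I)^{-1}$, and define $H_i$ in the same way without row $i$. The Sherman--Morrison formula gives
\[
\sum_{i\le N_1}(1+\xi_i^\top H_i\xi_i)^{-1}=N_1-\tr\Gamma H\ge k/2 .
\]
Overwhelmingly, $|\xi_i^\top H_i\xi_i-\tr H_i|\le k^\epsilon|H_i|$ for all $i$. Also $|H_i|^2\le\lambda^{-1}\tr H_i$ and $\tr H_i\ge\tr H$. On this event, $\tr H>4t$ would imply $\xi_i^\top H_i\xi_i>2t$ for all $i$, which contradicts the display. So $\tr H\le4t$ and $|H|\le2tk^{-1/6}$. The span $\mathcal L$ of the eigenvectors of $\Gamma$ with eigenvalues below $\lambda$ has dimension at most $2\lambda\tr H\le8k^{1/3}$.

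Let $Q$ consist of the remaining $\lfloor k/2\rfloor$ rows of $\Xi$. It is independent of $\Gamma$. In an orthonormal basis of $\mathcal L$, the entries of $Q^\top Q-\lfloor k/2\rfloor I$ are overwhelmingly at most $k^{1/2+\epsilon}$ in absolute value. Hence $|Qu|^2\ge k|u|^2/3$ on $\mathcal L$. Likewise the entries of $QHQ^\top-(\tr H)I$ are at most $k^\epsilon|H|$, so $\|QHQ^\top\|_{\op}\le Ctk^{5/6+\epsilon}$. For $u=u_1+u_2$ with $u_1\in\mathcal L$ and $u_2\perp\mathcal L$, we obtain
\[
|u_2|^2\le\frac{u^\top\Gamma u}\lambda,\qquad |Qu_2|^2\le2\|QHQ^\top\|_{\op}\,u^\top\Gamma u,\qquad |u_1|^2\le\frac6k\big(|Qu|^2+|Qu_2|^2\big).
\]
Thus $|u|^2\le Ctk^{\epsilon-1/6}|\Xi u|^2$, which bounds $G$.

The same bound holds for the matrix $G_i$ computed without row $i$. We have $P_{ii}^{-1}=1+\xi_i^\top G_i\xi_i$, $0\le\tr G_i-\tr G\le\|G_i\|_{\op}$ and $|G_i|^2\le\|G_i\|_{\op}\tr G_i$. By (A), overwhelmingly,
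\[
\max_i\big|P_{ii}^{-1/2}-\sqrt{1+\tr G}\big|\le C\sqrt t\,k^{\epsilon-1/14}.
\]
The average of the $P_{ii}$ is $1/t$. So $\sqrt t$ lies between the smallest and the largest $P_{ii}^{-1/2}$, and the remaining claims follow. \hfill$\Box$

\medskip
The next lemma lets us bound a single entry of an array by the mean square of all entries, with no logarithmic loss.

\medskip
{\bf Lemma 4} {\em Let $q\ge1$ be an integer and $N\ge4q$. Suppose that the law of $(Y_{ii'})_{i\ne i'\le N}$ is invariant under permutations of $\{1,\dots,N\}$, and put $\overline Y^2=N^{-2}\sum_{i\ne i'}Y_{ii'}^2$. Let $z_1,\dots,z_q$ be conditionally independent given a $\sigma$-field $\mathcal F$, with $\E(z_j^2|\mathcal F)=\varsigma^2$ and $\|z_j\|_{2q}\le C_0\|\varsigma\|_{2q}<\infty$. Then}
\[
\|\varsigma\|_{2q}\le C(q,C_0)\Big(\|\overline Y\|_{2q}+\max_{j\le q}\|Y_{2j-1,2j}-z_j\|_{2q}\Big).
\]

{\it Proof.} Let $x=\|\varsigma\|_{2q}$ and let $b$ be the maximum on the right. Averaging over all choices of $2q$ distinct indices gives $\E\prod_jY_{2j-1,2j}^2\le4^q\E\overline Y^{2q}$. Replace the factors one at a time and use H\"older's inequality:
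\[
x^q=\Big\|\prod_jz_j\Big\|_2\le2^q\|\overline Y\|_{2q}^q+qb(C_0x+b)^{q-1}.
\]
Either $x\le C(q,C_0)b$, or the last term is at most $x^q/2$. \hfill$\Box$

\medskip
Let $\mathcal E_N$ be the $\sigma$-field generated by the symmetric functions of the first $N$ rows and by all later rows. These $\sigma$-fields decrease. Put $(k)_a=k(k-1)\cdots(k-a+1)$.

\medskip
{\bf Lemma 5} {\em Fix an integer $a\ge1$ and $q\ge2$. Suppose that $Y_k/k^a\to Y_\infty$ a.s.\ and
\[
Y_{k-1}=(1-a/k)Y_k+\mu_k+\Delta_k,\qquad k>m,
\]
where $\mu_k$ is $\mathcal E_{p+k-1}$-measurable and $\E(\mu_k|\mathcal E_{p+k})=0$. Then, for $k\ge m$,}
\[
\Big\|\frac{Y_k}{(k)_a}-Y_\infty\Big\|_q\le C\Big(\sum_{j>k}j^{-2a}\|\mu_j\|_q^2\Big)^{1/2}+C\sum_{j>k}j^{-a}\|\Delta_j\|_q .
\]

{\it Proof.} Divide the recursion by $(k-1)_a=(1-a/k)(k)_a$ and sum. Apply Burkholder's inequality in reverse time, and then Fatou's lemma. \hfill$\Box$

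\medskip
Let $e_i$ be the coordinate vectors of $\mathbb R^N$. Put $v_i=Pe_i/|Pe_i|$ (zero if $Pe_i=0$) and $\pi_i=tP_{ii}$. We write $v=v_N$. A prime on a vector or matrix marks its version for the first $N-1$ rows, padded with zeros. Then
\[
P'=P-vv^\top .
\]
Call a matrix function of the sample {\em equivariant} if permuting the sample permutes its rows and columns accordingly. If $A=PAP$ is equivariant, then $\pi_Nv^\top Av=tA_{NN}$ has conditional mean $\tr A/k$ given $\mathcal E_N$. Hence
\[
v^\top Av=\frac{\tr A}k+\mu+(1-\pi_N)\,v^\top Av, \tag{10}
\]
where $\mu$ is as in Lemma 5 and $\|\mu\|_q\le2\|\pi_Nv^\top Av\|_q$.

\bigskip
{\it Proof of Lemma 2}

By homogeneity we take $M=1$. Put
\[
r=Pf,\quad y=Bf,\quad \rho_i=v_i^\top r,\quad \gamma_i=v_i^\top y,\quad b_{ii'}=v_i^\top Bv_{i'},\quad h_k=\ell+\sqrt{d/k}.
\]
Fix $n$ and let $k\to\infty$. Expanding $P=I-\Xi(\Xi^\top\Xi)^{-1}\Xi^\top$ and using the strong law for $V$-statistics, we get, almost surely,
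\[
\frac{|r|^2}k\to\|f^\perp\|_2^2,\quad \kappa\to\tr\Sigma,\quad \frac{\tr B^a}{k^a}\to\tr\Sigma^a\ \ (a\ge2),\quad \frac{r^\top y}{k^2}\to D(f).
\]
Also $|y|^2/k^3$ converges to a constant not exceeding $\|\Sigma\|_{\op}D(f)\le C$. These are the limits used in Lemma 5. The suprema over $k$ introduced below are finite for each $n$, because $|r|\le|f|$, $|B|\le Nd$ and $N/k\le n$.

\medskip
{\bf Step 1. Removing several rows; the leverages.} Let $S$ be a set of indices of bounded size, and let $\mathcal F$ be generated by the other rows. Let $\Xi_\circ$ be $\Xi$ with the rows in $S$ replaced by zeros. Let $P_\circ$ be the residual projection of the reduced sample, padded with zeros. From now on $G=(\Xi_\circ^\top\Xi_\circ)^{-1}$, with $G=0$ if the inverse does not exist or has operator norm above $N$. Put $\tau=1+\tr G$ and
\[
w_i=\tau^{-1/2}(e_i-\Xi_\circ G\xi_i),\qquad i\in S .
\]
Overwhelmingly these vectors form a basis of the range of $P-P_\circ$. Their Gram matrix is $I+\Theta$, where
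\[
\Theta_{ii'}=(\xi_i^\top G\xi_{i'}-\delta_{ii'}\tr G)/\tau .
\]
By Lemma 3, $|G|/\tau\le Ck^{-1/14}$ and $|\Theta|+|\tau/t-1|\le Ck^{-1/15}$ overwhelmingly. For $i,i'\in S$ we have $P_\circ e_i=0$ and $w_{i'}^\top e_i=\tau^{-1/2}\delta_{ii'}$. Therefore
\[
\tau P_{ii'}=\big((I+\Theta)^{-1}\big)_{ii'},\qquad v_i=w_i+\sum_{i'\in S}c_{ii'}w_{i'},\quad |c_{ii'}|\le Ck^{-1/15}. \tag{11}
\]

We always apply Lemma 4 with $S=\{1,\dots,2q\}$, and with $z_j=\xi_{2j-1}^\top A\xi_{2j}$ or $z_j=\xi_{2j-1}^\top u$ for an $\mathcal F$-measurable $A$ or $u$. Then $\varsigma=|A|$ or $|u|$, and the moment assumption follows from (9).

First take $Y_{ii'}=tP_{ii'}$ and $A=-G/\tau$. We have $\overline Y^2\le t^2k/N^2=1/k$. By (11), $|Y_{ii'}+\Theta_{ii'}|\le Ck^{-1/15}|\Theta|$ for distinct $i,i'\in S$. Also $\|\Theta\|_{2q}\le C\|A\|_{2q}$. Lemma 4 gives
\[
\|A\|_{2q}\le Ck^{-1/2}+Ck^{-1/15}\|A\|_{2q}.
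\]
Thus $A$ and $\Theta$ are $O(k^{-1/2})$, and (11) yields $\pi_1-\pi_2=O(k^{-1/2})$. The $\pi_i$ are exchangeable and their average is $1$, so
\[
\pi_i=1+O(k^{-1/2}),\qquad |G|=O(t/\sqrt k). \tag{12}
\]
The bound on $G$ concerns only the reduced sample. Changing $N$ by a bounded amount, we see that it holds for every bounded $|S|$ and all moments. The same remark applies to (13) below.

\medskip
{\bf Step 2. The vector $r$.} For $i\in S$ we have $w_i^\top f=\tau^{-1/2}f_i+\xi_i^\top u$, where $u=-\tau^{-1/2}G\Xi_\circ^\top f$. Apply Lemma 4 with $Y_{ii'}=\rho_i$. Since $\sum P_{ii}\rho_i^2=|r|^2$, we have $\overline Y^2\le2|r|^2/k$. By (11), the maximum in Lemma 4 is at most $C+Ck^{-1/15}\|u\|_{2q}$. Hence
\[
\|u\|_{2q}+\|\rho_i\|_{2q}\le C\beta,\qquad \beta=1+\sup_{k\ge m}\|r\|_{2q}/\sqrt k .
\]
On the other hand, $|r'|^2=|r|^2-\rho_N^2$. Use (10) with $A=rr^\top$, the bound $|1-\pi_N|\le k^{-1/15}$, and Lemma 5 with $a=1$. They give $\beta^2\le C+Cm^{-1/15}\beta^2$. So $\beta\le C$ for large $n$, and
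\[
|r|=O(\sqrt k),\qquad \rho_i=O(1),\qquad |G\Xi_\circ^\top f|=O(\sqrt t). \tag{13}
\]
These bounds are uniform over functions of size at most $1$.

\medskip
{\bf Step 3. The entries of $B$.} Let $K(s)=\Psi(s)\Psi(s)^\top$. For a nonrandom $s$, and also for $s=X_l$,
\[
|K(s)|=O(N\sqrt d),\qquad \|K(s)\|_{\op}=O(N\ell). \tag{14}
\]
To see this for $s=X_l$, condition on row $l$. All entries of $K(s)$ are at most $d\le N$ in absolute value, and all but $3N$ of them are $O(\sqrt d)$ by (9). This gives the first bound.

For the second we use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $d$, whose mean has operator norm at most $b$. The operator norm of this sum exceeds $x\ge b$ with probability at most $d(eb/x)^{x/d}$. Apply this to $\sum_{i\ne l}\psi_i(s)\psi_i(s)^\top$ with $b=CN$. Row $l$ adds at most $d$.

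For an empirical kernel, let $\nu_\circ$ be the empirical law of the $X_l$ with $l\notin S$. For a theoretical kernel, let $\nu_\circ=\nu$. Put $K_\circ=\int K(s)\nu_\circ(ds)$. By (14),
\[
|K-K_\circ|=O(\sqrt d),\qquad \|K-K_\circ\|_{\op}=O(\ell). \tag{15}
\]
The matrix $L(s)=\Psi(s)^\top\Xi_\circ G$ is $\mathcal F$-measurable, and
\[
\Psi(s)^\top w_i=\tau^{-1/2}\big(\psi_i(s)-L(s)\xi_i\big),\qquad i\in S. \tag{16}
\]

We claim that $|L(s)|=O(t\sqrt d)$ for nonrandom $s$ and for $s=X_l$, $l\notin S$. The $j$-th row of $L(s)$ is the transpose of $G\Xi_\circ^\top g$, where $g_i=\psi(X_{ij},s_j)$. For nonrandom $s$ it is $O(\sqrt t)$ by (13). For $s=X_l$, let $G_l$ and $\widehat\beta_l$ be the versions of $G$ and $G\Xi_\circ^\top g$ with row $l$ also removed. Conditioning on that row, we get $|\widehat\beta_l|=O(\sqrt t)$ from (13). Moreover,
\[
G\Xi_\circ^\top g-\widehat\beta_l=G_l\xi_l\,\frac{g_l-\xi_l^\top\widehat\beta_l}{1+\xi_l^\top G_l\xi_l}.
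\]
By the Cauchy--Schwarz inequality, $(g_l-\xi_l^\top\widehat\beta_l)^2\le N(1+\xi_l^\top G_l\xi_l)$. The denominator is overwhelmingly at least $t/2$. So the difference has norm at most $\sqrt{2k}\,|G_l\xi_l|$, which is $O(t)$ by (9) and (12). The claim follows.

Put $\kappa_\circ=\E(w_1^\top K_\circ w_1|\mathcal F)$ and
\[
A=\tau^{-1}\Big(\int L(s)^\top L(s)\,\nu_\circ(ds)-\kappa_\circ G\Big),\qquad z_{ii'}=\xi_i^\top A\xi_{i'}-\delta_{ii'}\tr A .
\]
Expand $w_i^\top(K_\circ-\kappa_\circ I)w_{i'}$ by (16). For $i=i'$ its conditional mean is zero, because $\E(|w_i|^2|\mathcal F)=1$. In that case we center each term of the expansion. The terms quadratic in the regressors give $z_{ii'}$. The other terms are integrals of $\tau^{-1}\psi_i^\top\psi_{i'}$, $\tau^{-1}\psi_i^\top L\xi_{i'}$ and $\tau^{-1}\psi_{i'}^\top L\xi_i$, centered if $i=i'$. They are $O(\sqrt d)$ by (A), (9) and the claim. Together with (15), this gives
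\[
w_i^\top(K-\kappa_\circ I)w_{i'}=z_{ii'}+O(\sqrt d),\qquad i,i'\in S .
\]
Let $x=\|A\|_{2q}+\sqrt d$. Then $\|z_{ii'}\|_{2q}\le Cx$, and (11) gives
\[
\|v_i^\top(K-\kappa_\circ I)v_{i'}-z_{ii'}\|_{2q}\le C\sqrt d+Ck^{-1/15}x. \tag{17}
\]

In particular $\|b_{11}-b_{22}\|_{2q}\le Cx$. Since $\sum P_{ii}b_{ii}=\tr B=0$, we can write $b_{11}=N^{-1}\sum_i\pi_i(b_{11}-b_{ii})$. By exchangeability, $\|b_{11}\|_{2q}\le Cx$. Comparing with (17), we get $\|\kappa-\kappa_\circ\|_{2q}\le Cx$.

For $i\ne i'$ in $S$ we have $|v_i^\top v_{i'}|\le Ck^{-1/15}$. So (17) remains true for these indices with $\kappa$ in place of $\kappa_\circ$, and it then bounds $\|b_{ii'}-z_{ii'}\|_{2q}$. Apply Lemma 4 with $Y_{ii'}=b_{ii'}$. Since $B_{ii'}=\sqrt{P_{ii}P_{i'i'}}\,b_{ii'}$, we have $\overline Y\le2|B|/k$. Hence $x\le C(\sqrt d+\|B\|_{2q}/k)$. For all $i,i'$, equal or not, we conclude that
\[
\|b_{ii'}\|_{2q}\le C\big(\sqrt d+\|B\|_{2q}/k\big). \tag{18}
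\]

\medskip
{\bf Step 4. The traces.} Write $[A]=PAP-(\tr PA/\tr P)P$, so that $B=[K]$. Put $J=[K-K(X_N)]/(N-1)$ for an empirical kernel, and $J=0$ for a theoretical one. The matrix $J$ accounts for the change of the empirical law when row $N$ is deleted. Since $B+J$ has zero trace, (1) gives, overwhelmingly,
\[
B'=P'(B+J)P'+\frac{v^\top(B+J)v}{k-1}P'. \tag{19}
\]
By (14), $|J|=O(\sqrt d)$ and $\|J\|_{\op}=O(\ell)$. For an empirical kernel, $\sum_l(K-K(X_l))=0$. So in both cases
\[
\E(\tr AJ\,|\,\mathcal E_N)=0\quad\text{for equivariant }A. \tag{20}
\]

Fix $a\in\{2,4\}$ and an integer $q\ge2$, and now put $\beta=\sqrt d+\sup_{k\ge m}\|B\|_{aq}/k$. By (18) and the identity $|Bv|^2=\sum_iP_{ii}b_{iN}^2$,
\[
\|B\|_{aq}\le k\beta,\qquad \|Bv\|_{aq}\le C\sqrt k\,\beta,\qquad \|v^\top Bv\|_{aq}+\|J\|_{aq}\le C\beta .
\]
Expand $\tr((I-vv^\top)(B+J))^a$ and estimate each term in $L_q$ by H\"older's inequality. A factor $J$ contributes $C\beta$. A factor $B$ contributes $Ck\beta$, $C\sqrt k\beta$ or $C\beta$, according to whether it is adjacent to $v$ on zero, one or two sides. So the terms with exactly one factor $J$ or $vv^\top$ are at most $Ck^{a-1}\beta^a$. Those with two or more such factors are at most $Ck^{a-3/2}\beta^a$. The last matrix in (19) has $L_{aq}$ norm at most $C\beta/\sqrt k$, so it also changes the trace by at most $Ck^{a-3/2}\beta^a$. Hence
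\[
\tr B'^a=\tr B^a-a\,v^\top B^av+a\tr B^{a-1}J+\Delta,\qquad \|\Delta\|_q\le Ck^{a-3/2}\beta^a .
\]
By (10), (20) and Lemma 5,
\[
\|\tr B^a/(k)_a-\tr\Sigma^a\|_q\le Ck^{-1/15}\beta^a .
\]
For $a=2$ this gives $\beta^2\le Cd+Cm^{-1/15}\beta^2$, so $\beta\le C\sqrt d$. Since $q$ is arbitrary,
\[
|B|=O(k\sqrt d),\qquad |Bv|=O(\sqrt{kd}),\qquad b_{ii'}=O(\sqrt d). \tag{21}
\]
Now (5) follows for both values of $a$, and (4) follows from (12), (13) and (21).

For a theoretical kernel, $Y_k=\tr PK$ satisfies $Y_{k-1}=(1-1/k)Y_k-v^\top Bv$. Use (10), (12), (21) and Lemma 5 with $a=1$. They give $\kappa=\tr\Sigma+O(\sqrt{d/k})$.

\medskip
{\bf Step 5. The vector $y$.} Let $r_\circ=P_\circ f$. It is $\mathcal F$-measurable, and $|r_\circ|\le|r|=O(\sqrt k)$. The vector $r-r_\circ$ is the projection of $f$ onto the span of the nearly orthonormal vectors $v_i$, $i\in S$. By (13) its coefficients are $O(1)$. Also $v_i\perp r_\circ$ for $i\in S$. So (21) and (15) give
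\[
\gamma_i=v_i^\top Kr_\circ+O(\sqrt d)=v_i^\top K_\circ r_\circ+O(\sqrt k\,h_k),\qquad i\in S .
\]
By (16), for an $\mathcal F$-measurable vector $u$,
\[
w_i^\top K_\circ r_\circ=\xi_i^\top u+\tau^{-1/2}\int\psi_i(s)^\top\Psi(s)^\top r_\circ\,\nu_\circ(ds).
\]
The vector $\Psi(s)^\top r_\circ$ is $\mathcal F$-measurable, and it is $O(\sqrt{N\ell k})$ by (14). By (9), the second term is therefore $O(k\sqrt\ell)$. Apply (11) and Lemma 4 as in Step 2, with $Y_{ii'}=\gamma_i$ and $\overline Y^2\le2|y|^2/k$. We obtain
\[
\|\gamma_i\|_{2q}\le C\beta kh_k,\qquad\text{where now}\quad \beta=1+\sup_{k\ge m}\frac{\|y\|_{2q}}{k^{3/2}h_k}. \tag{22}
\]

Write $\rho=\rho_N$ and $\gamma=\gamma_N$. Applying (19) to $r'=r-\rho v$, we get
\[
y'=y-\gamma v+w,\qquad w=-\rho Bv+Jr+\lambda v+z, \tag{23}
\]
where, by (13) and (21),
\[
\lambda=\rho\,v^\top Bv-v^\top Jr'=O(\sqrt k\,h_k),\qquad z=-\rho Jv+\frac{v^\top(B+J)v}{k-1}\,r'=O(h_k).
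\]
In particular, $v^\top w=O(\sqrt k\,h_k)$ and $|w|^2=O(kd+kh_k^2)$. Squaring (23) gives
\[
|y'|^2=|y|^2-\gamma^2-2\rho\,v^\top By+2y^\top Jr+\Delta ,
\]
where $\Delta=2\lambda\gamma+2y^\top z-2\gamma\,v^\top w+|w|^2$. By (22) and H\"older's inequality,
\[
\|\gamma^2\|_q\le C\beta^2k^2h_k^2,\qquad \|\rho\,v^\top By\|_q\le C\beta k^2\sqrt d\,h_k,
\]
\[
\|y^\top Jr\|_q\le C\beta k^2h_k^2,\qquad \|\Delta\|_q\le C(\beta k^{3/2}h_k^2+kd).
\]
The factors $\rho$ and $|Bv|$ are controlled in all moments. So (12) also gives
\[
\|(1-\pi_N)\rho\,v^\top By\|_q\le C\beta k^{3/2}\sqrt d\,h_k.
\]
For $(1-\pi_N)\gamma^2$ we use $|1-\pi_N|\le k^{-1/15}$.

Apply (10) to the matrices $yy^\top$ and $Byr^\top$, both of which have trace $|y|^2$, and apply (20) to $ry^\top$. This yields a recursion as in Lemma 5 with $a=3$. Since $h_k$ is nonincreasing and $h_k\ge\max(1,\sqrt{d/k})$,
\begin{align*}
\|y\|_{2q}^2/k^3&\le C\big(1+\beta^2k^{-1/15}h_k^2+\beta\sqrt{d/k}\,h_k+\beta k^{-1/2}h_k^2+d/k\big)\\
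&\le Ch_k^2(\beta+m^{-1/15}\beta^2).
\end{align*}
Hence $\beta\le C$ for large $n$. Thus $|y|=O(k^{3/2}h_k)$ and $\gamma=O(kh_k)$.

Finally, $r'^\top y'=r^\top y'$ because $y'\perp v$. So (23) gives
\[
r'^\top y'=r^\top y-2\rho\gamma+r^\top Jr+O(\sqrt k\,h_k).
\]
Both $\rho\gamma$ and $r^\top Jr$ are $O(kh_k)$. Apply (10) to $yr^\top$, and then use (12), (20) and Lemma 5 with $a=2$. We get
\[
r^\top y/(k)_2=D(f)+O(k^{-1/2}h_k).
\]
At $k=m$, this and the bound on $|y|$ give (6). \hfill$\Box$

\bigskip
{\it Proof of Theorem 1}

We return to the sample size $n$. By (5) and (B), $|B|^2/(m^2V)\to1$ in probability. Since $\tr\Sigma^4\le Cd$ and $d\to\infty$, we also have $\|B\|_{\op}^4\le\tr B^4=o_P(|B|^4)$.

Let $a_i=O(1/n)$ be weights independent of the errors. Then $\sum a_i(\varepsilon_i^2-1)\to0$ in probability. To see this, split $\varepsilon_i^2-1$ into a bounded centered part and a part that is small in $L_1$. By (4), this applies to $a_i=P_{ii}/m$ and to $a_i=B_{ii}/(m\sqrt d)$.

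With probability tending to one, $\tr P=m$, and the off-diagonal part of $\varepsilon^\top P\varepsilon$ has conditional variance at most $2m$. So $\varepsilon^\top P\varepsilon/m\to1$ in probability. Since $\tr B=0$, the diagonal part of $\varepsilon^\top B\varepsilon$ is $o_P(|B|)$. The diagonal of $B$ has Frobenius norm $O(m\sqrt{d/n})=o_P(|B|)$.

For the off-diagonal part we use the theorem of de Jong (1987). Let $A_n$ be symmetric matrices with zero diagonal and $\|A_n\|_{\op}/|A_n|\to0$, and let the $\varepsilon_i$ be i.i.d.\ with a fixed law of mean $0$ and variance $1$. Then $\varepsilon^\top A_n\varepsilon/(\sqrt2|A_n|)\Rightarrow N(0,1)$. Applying this conditionally on the rows gives
\[
\varepsilon^\top B\varepsilon/(m\sqrt{2V})\Rightarrow N(0,1). \tag{24}
\]
Under $H_0$ we have $P\eta=\sigma P\varepsilon$, and the theorem follows. \hfill$\Box$

\bigskip
{\it Proof of Theorem 2}

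Given the rows, $\varepsilon^\top Bf$ is centered with variance $|Bf|^2$. So (6) gives
\[
\eta^\top B\eta=\sigma^2\varepsilon^\top B\varepsilon+m^2D(f)+O_P\big((\sigma M+M^2)(m\sqrt d+\ell m^{3/2})\big).
\]
In case (a), the remainder is $o_P(\sigma^2m\sqrt d)$. Since $M/\sigma\to0$, (4) gives $\widehat\sigma^2/\sigma^2\to1$ in probability. By (24), $T_n=(\mathcal Z_n+u_n)(1+o_P(1))$ with $\mathcal Z_n\Rightarrow N(0,1)$. The claim follows by passing to subsequences along which $u_n$ converges in $[0,\infty]$.

In case (b), $m/\sqrt d\to\infty$ because $D(f)\le CM^2$. By assumption, $(\sigma^2+M^2)m\sqrt d=o(m^2D(f))$. Also $M^2\ell m^{3/2}=o(m^2D(f))$, and
\[
\Big(\frac{\sigma M\ell m^{3/2}}{m^2D(f)}\Big)^2\le\frac{C\ell^2\sigma^2}{mD(f)}=o(\ell^2/\sqrt d).
\]
Thus $\eta^\top B\eta=m^2D(f)(1+o_P(1))$. The denominator of $T_n$ is $O_P(m\sqrt d\,(\sigma^2+M^2))$, so $T_n\to\infty$ in probability. \hfill$\Box$

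\bigskip
Both lower bounds follow from the next lemma. It uses the standard device of a Gaussian prior whose contribution to the variance is absorbed by the unknown error variance.

\medskip
{\bf Lemma 6} {\em Assume} (A), (C) {\em and Gaussian errors. Let $g$ be a centered Gaussian random function, independent of the rows and errors. Suppose that its values at $X_1,\dots,X_n$ have conditional covariance $\lambda^2K$ for a theoretical kernel $K$. Put $\sigma_0^2=1+\lambda^2\tr\Sigma$. Suppose that $\lambda^2m\sqrt d/\sigma_0^2$ is bounded and that
\[
\lambda^2\sigma_0^{-2}\,m\sqrt{\tr\Sigma^2/2}\to u .
\]
Let $\mathcal G_n$ be sets of functions with ${\bf P}(g\in\mathcal G_n)\to1$. Then every test of asymptotic level $\alpha$ has minimal power at most $\Phi(u-z_\alpha)+o(1)$ over the alternatives with $\theta\in\mathbb R^p$, $\sigma=1$ and $f=g^\perp$, $g\in\mathcal G_n$.}

\medskip
{\it Proof.} Compare the models $\eta=\Xi\theta+\sigma_0\varepsilon$ and $\eta=\Xi\theta+g+\varepsilon$. In both, draw $\theta$ independently from $N(0,b^2I)$. In the second model the linear part of $g$ only shifts $\theta$.

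For fixed $n$ and $b\to\infty$, any given shift within the column space of $\Xi$ has a vanishing effect, in total variation, on the law of $\Xi\theta$. So we can choose $b$ such that replacing $\eta$ by $P\eta+\Xi\theta$ changes both average rejection probabilities by at most $1/n$. It is therefore enough to consider randomized tests that use only the rows and $P\eta$.

Given the rows, $P\eta/\sigma_0$ is centered Gaussian. Its covariance is $P$ in the first model and $P+A$ in the second, where
\[
A=\lambda^2\sigma_0^{-2}\big(B+(\kappa-\tr\Sigma)P\big).
\]
By Lemma 2, $|A|^2\to2u^2$ and $\|A\|_{\op}\to0$ in probability. Let $a_i$ be the eigenvalues of $A$ on the range of $P$. Under the first model, the log-likelihood ratio is
\[
\frac12\sum_i\Big(\frac{a_i}{1+a_i}\mathcal N_i^2-\log(1+a_i)\Big),
\]
where the $\mathcal N_i$ are conditionally independent standard normal variables. By Taylor's formula and Lyapunov's theorem, this converges in law to $N(-u^2/2,u^2)$. The Neyman--Pearson lemma and Le Cam's third lemma bound the average power by $\Phi(u-z_\alpha)+o(1)$. The minimal power exceeds the average power by at most ${\bf P}(g\notin\mathcal G_n)$. \hfill$\Box$

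\bigskip
{\it Proof of Theorem 3}

Fix $u'\in(u,2u)$ and put $\lambda^2=u'\sqrt{2/V}/m$. With independent Wiener processes $W_j$, let
\[
g_j(x)=\lambda\int_0^1({\bf 1}(x\le s)-s)\,dW_j(s)=\lambda\Big(\int_0^1W_j(s)\,ds-W_j(x)\Big).
\]
The covariance of $g=\sum g_j$ is $\lambda^2K$ for the theoretical kernel with the function (2). Since $\lambda^2d\to0$, we have $\sigma_0\to1$, and Lemma 6 applies with the limit $u'$.

The variable $D(g^\perp)$ is a Gaussian quadratic form with mean $\lambda^2V$ and variance $2\lambda^4\tr\Sigma^4\le C\lambda^4d$. So $u_n\to u'$ in probability. With probability tending to one, $\sum_j\sup|g_j|^2\le C\lambda^2d$. For every such fixed $g$, apply (9) to $g$ and to its linear part. This shows that $\|g^\perp\|_q\le C_q'(u\sqrt d/m)^{1/2}$ for all $q$, if the $C_q'$ are large enough.

Thus the random alternative lies in $\mathcal H_n(u)$ with probability tending to one. Lemma 6 bounds the minimal power by $\Phi(u'-z_\alpha)+o(1)$, and we let $u'\downarrow u$.

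Along any sequence of alternatives from $\mathcal H_n(u)$,
\[
(M/\sigma)^2(1+\ell^2m/d)=u(\sqrt d/m+\ell^2/\sqrt d)\to0 .
\]
By Theorem 2(a), the minimal power of the omega-square test is at least $\Phi(u-z_\alpha)+o(1)$. The null law of $T_n$ does not depend on $\theta$ or $\sigma$. So this test has asymptotic level $\alpha$, and the upper bound applies to it too. \hfill$\Box$

\bigskip
{\it Proof of Theorem 4}

(a) We may center the $g_j$, and then $\sup|g_j|^2\le\int g_j'^2$. By (9), $f=g^\perp$ satisfies (3) with $M=R\varrho_n$ and suitable constants. Also
\[
\varrho_n^2\le\E fg=-\sum_j\int_0^1g_j'(s)\,\E f{\bf 1}(X_{1j}\le s)\,ds\le R\varrho_n\sqrt{D(f)} .
\]
Hence $D(f)\ge\varrho_n^2/R^2$, and Theorem 2(b) applies to every sequence of alternatives.

(b) For the function (2) we have $\tr\Sigma\ge V/\|\Sigma\|_{\op}\ge c_1d$. The expansion
\[
{\bf 1}(x\le s)-s=\sum_{l\ge1}\frac{2\sin(\pi ls)\cos(\pi lx)}{\pi l}
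\]
gives
\[
\tr\Sigma=\sum_{l\ge1}\frac{2s_l}{\pi^2l^2},\qquad s_l=\sum_{j\le d}\|\cos(\pi lX_{1j})^\perp\|_2^2\le d .
\]
Therefore $s_l\ge c_2d$ for some $l\le l_0$, where $c_2>0$ and $l_0$ depend only on $c_1$.

Now take the theoretical kernel with $\psi(x,s)=\cos\pi lx$. Its operator satisfies $\tr\Sigma=s_l$ and $\tr\Sigma^2\le Cd$. Let $g_j(x)=\lambda\mathcal N_j\cos\pi lx$, where the $\mathcal N_j$ are independent standard normal variables and $\lambda^2=2\varrho_n^2/s_l$. Then $\|g^\perp\|_2^2/\varrho_n^2\to2$ in probability. With probability tending to one,
\[
\sum_j\int g_j'^2\le\lambda^2\pi^2l^2d\le R_0^2\varrho_n^2,\qquad R_0^2=2\pi^2l_0^2/c_2 .
\]
So the random alternative lies in $\mathcal A_n(\varrho_n,R)$ with probability tending to one. Finally, $\sigma_0^2=1+2\varrho_n^2$, and hence $\lambda^2m\sqrt d/\sigma_0^2\le2\Lambda_n/c_2$. Every subsequence has a further subsequence along which Lemma 6 applies with some $u\le C_*\Lambda$. \hfill$\Box$

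\bigskip
{\it Proof of the Corollary}

If $m/\sqrt n\to\infty$, then (C) holds and $\Lambda_n\to\infty$. Theorems 1 and 4(a) apply.

Otherwise $m/\sqrt n$ is bounded along a subsequence, and there $d/n\to1$. Enlarge the sample to $p+\max(m,\lceil n^{1/4}\rceil)$ observations. Condition (C) then holds with $\delta=1/5$. Any test for the original sample is also a test for the enlarged one. The new $\Lambda_n$ is bounded for any $\varrho_n$, and it tends to zero if $m=o(\sqrt n)$. Both negative claims follow from Theorem 4(b). \hfill$\Box$

\section{Discussion}

The test needs no resampling, tuning parameter or estimate of the copula. Let $R_{ij}$ be the rank of observation $i$ in the $j$-th ordering, and let $\mathcal R$ be the matrix with entries $\sum_j|R_{ij}-R_{i'j}|$. Since $P$ annihilates constant vectors,
\[
PKP=-\frac1{2n}P\mathcal RP .
\]
So $T_n$ is computed from the ranks and the least squares projection, and is compared with a normal quantile.

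In the local power formula, a model with $p$ estimated coefficients has the effective sample size $n-p$. No additional loss appears as $p/n\to1$. Under the assumptions of Theorem 3, neither knowledge of the law of the regressors nor any other treatment of the unknown coefficients improves the minimal power.

The results have the following limits. Condition (A) excludes strong common factors among the ordering variables, as well as heavy-tailed regressors. Heteroscedastic errors are not treated. The lower bounds are proved for Gaussian errors, and their least favorable alternatives spread the nonlinearity over all the orderings. We do not claim optimality when only a few regressors act nonlinearly, or when the roughness bound $R$ grows with $n$.

\end{document}
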